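# Exact Occupancy Counting Under Gaussian 1/f Drift: A Sharp Threshold and the Value of Door Events

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask for how long the exact number of people in a room can be tracked with a drifting CO₂ sensor. The room is a stable linear system with known static gain $b$. The disturbance is Gaussian, with one-sided spectrum $h/f$ at low frequencies. The occupancy is an arbitrary integer signal that starts from zero and has bounded jumps at least $D$ samples apart. It is estimated at a time $N$ when it has been constant for $D$ samples. We show that the answer is governed by $\kappa=b^2/(8\pi^2h)$. If $\kappa>1$, an integer fused lasso returns the exact count with probability tending to one as $D$ grows, uniformly in $N$. It runs in polynomial time and uses no door signal. If $\kappa<1$, then for every $D$ the worst-case success probability of every estimator tends to zero as $N$ grows, even when the model and the door events are known. Patterns with $O(\log N)$ occupants already cause this failure. We also determine what door events are worth below the threshold. When $D=\lceil N^{1-\theta}\rceil$, so that there are at most about $N^\theta$ events, reliable counting is possible with door events if $\theta<\kappa$, and without them if $\theta<(2\sqrt\kappa-1)_+^2$. Both exponents are optimal.**

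***Note to Practitioners*—Averaging a sensor signal stops helping once its Allan deviation reaches a floor. In our model, the quantity to measure is the steady rise in the reading caused by one person, divided by this floor. If the ratio exceeds 7.55 and arrivals and departures are well spaced, counting errors need not accumulate. If it is smaller, no algorithm can guarantee this for rooms of unrestricted capacity, and the count must be reset from time to time. A door switch lengthens the interval between resets but does not remove the need for them. These figures are asymptotic limits for identical occupants and a time-invariant room. We have not tested them experimentally.**

***Index Terms*—Deconvolution, flicker noise, fused lasso, occupancy estimation, phase transitions.**

## I. Introduction

### A. Motivations and Objective

Ebadat *et al.* [1] proposed to replace people counters by deconvolution of the CO₂ signal. Their estimator is a fused lasso [2] followed by rounding. They asked how far such software can go, which information sources matter, and when the estimate is correct with a guaranteed probability.

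Their analysis assumes white residuals, and they point out that this may be unrealistic. It gives conditions, dependent on the window length, under which the estimate is constant. It does not bound the probability of counting a changing occupancy correctly. The benefit of door events is assessed by experiment.

The assumption on the noise is decisive. In white noise, a person who stays long enough is always found by averaging. Gas sensors drift, however, and the usable averaging time is limited [3]. A floor in the Allan deviation corresponds to a $1/f$ spectrum [4]. Such a disturbance wanders without bound, so the level of the reading eventually says little about the count. The estimator must then account for the individual changes, and a single mistake may persist.

Our objective is to determine exactly when integrality of the occupancy prevents these mistakes from accumulating, and how much a door signal helps when it does not.

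### B. Related Work

Recent occupancy studies include moving-window Bayesian inference [5] and simulation of sensor drift [6]. On the statistical side, optimal change-point procedures are known for independent noise [7], and detection of a single change has been studied for Gaussian processes [8]. These works do not concern the accumulated sum of an unbounded number of integer jumps.

The closest mathematical result is due to Garban and Sepúlveda [9]. They proved that a two-dimensional Gaussian free field can be recovered from its values modulo one when its amplitude is small, and cannot when it is large. Their two constants are not shown to coincide. For the integer Gaussian chain with inverse-square couplings and no disorder, low- and high-temperature phases are established in [10] and [11]. Renormalization arguments predict a universal critical disorder for logarithmically interacting charges [12]. Our threshold is a phenomenon of this kind.

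We borrow several ideas. Removing isolated neutral clusters scale by scale is the method of Fröhlich and Spencer [13]. Our converse combines a block recursion in the spirit of Newman and Schulman [14] with the decomposition of a binary channel into erasures [15]. Our exponent without door events has the same form as the exact-recovery boundary for sparse signals in independent noise [16]. It vanishes at the critical point of Gaussian multiplicative chaos [17]. Network-flow minimization of convex functions of integer differences is familiar from phase unwrapping [18].

### C. Statement of Contributions

For the model of Section II, with Gaussian drift, known gain, and bounded and separated jumps, we prove three results.

1. When $\kappa>1$ and $D$ is large, a polynomial-time estimator has an error bound that does not depend on the horizon (Theorem 1).
2. When $\kappa<1$, no estimator has such a guarantee, with or without door events, unless the capacity of the room is restricted (Theorem 2).
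3. Below the threshold, we find the exact exponent of the number of events that can be counted, both with and without door events (Theorem 3).

The thresholds depend on the room only through its static gain, and on the disturbance only through $h$. Time constants and the white-noise level do not affect them. We do not treat the boundary cases, such as $\kappa=1$.

### D. Structure of the Manuscript

Section II sets up the problem and Section III defines the estimator. Section IV states the threshold, and Section V treats door events. Section VI concludes. The Appendix contains all proofs.

## II. Problem Definition and Methodology

Let $o(k)$ be the occupancy, and let $y(k)$ be the reading after the effect of measured inputs has been subtracted. We assume

$$y(k)=y_0+\sum_{j\ge0}g(j)\,o(k-j)+w(k),\qquad k\in\mathbb Z. \tag{1}$$

The baseline $y_0$ is unknown, so the data are the increments $\Delta y(k):=y(k)-y(k-1)$. We write $G$ for the frequency response of $g$.

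*Assumption 1:* $\sum_j(1+j)|g(j)|<\infty$ and $b:=\sum_jg(j)\ne0$.

*Assumption 2:* The disturbance $w$ is a zero-mean Gaussian process with stationary increments and spectral density $S$. That is, for every finitely supported $\psi$ with zero sum,

$$\operatorname{Var}\sum_k\psi(k)w(k)=\frac1{2\pi}\int_{-\pi}^{\pi}|\widehat\psi(\omega)|^2S(\omega)\,d\omega<\infty .$$

Outside each neighborhood of zero, $S$ lies between two positive constants. The limit $h:=\lim_{\omega\to0}|\omega|S(\omega)/\pi$ exists in $[0,\infty]$.

We define

$$\kappa:=\frac{b^2}{8\pi^2h}\in[0,\infty]. \tag{2}$$

White noise, as in [1], gives $\kappa=\infty$, and a random-walk drift gives $\kappa=0$. When $0<h<\infty$, the one-sided spectrum behaves as $h/f$, and the Allan deviation has the floor $\sigma_A=\sqrt{2h\ln2}$ [4]. In that case

$$\kappa>1\iff |b|>\frac{2\pi}{\sqrt{\ln2}}\,\sigma_A\approx7.55\,\sigma_A .$$

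Fix an integer $U\ge1$. Given a horizon $N$ and a dwell time $D\le N+1$, a *door set* is a finite set $\mathcal E$ of positive integers other than $N+1$, such that the elements of $\mathcal E\cup\{0,N+1\}$ are at least $D$ apart.

A nonnegative integer pattern $o$ is *admissible* if it vanishes for $k\le0$, satisfies $|\Delta o|\le U$, and jumps only at times of some door set. The door may open without anyone passing. We impose no statistical model on the pattern.

Our performance index is the probability that $o(N)$ is estimated exactly, in the worst case over door sets and admissible patterns. Let $p_{\rm d}(N,D)$ be its supremum over estimators that are given $\mathcal E$. Let $p_{\rm n}(N,D)\le p_{\rm d}(N,D)$ be its supremum over estimators that are not.

In both definitions the estimator may know $g$ and $S$ and may use the entire past and future record. The estimators that we construct use only $y(0),\dots,y(N)$.

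Throughout, $c$, $C$ and $D_0$ are positive constants. They depend on $g$, $S$, $U$ and the fixed exponents, but not on $N$, $D$, the regularization parameter or the pattern.

## III. Deconvolution of the Occupancy Levels

For sequences on $\{0,\dots,N\}$, define

$$\langle u,v\rangle:=\sum_{0\le k<l\le N}\frac{(u(l)-u(k))(v(l)-v(k))}{(l-k)^2},\qquad Q(v):=\langle v,v\rangle . \tag{3}$$

Let $z:=y/b$. Let $\mathcal S=\{1,\dots,N\}$ if there is no door signal, and $\mathcal S=\mathcal E\cap\{1,\dots,N\}$ if there is one. Our estimator is any minimizer

$$\begin{aligned}\widehat o\in\arg\min_{x\in\mathbb Z^{N+1}}\quad&Q(z-x)+\lambda\|\Delta x\|_1\\ \text{s.t.}\quad&x(0)=0,\quad|\Delta x|\le U,\quad\Delta x(s)=0\ \text{ for }s\notin\mathcal S.\end{aligned} \tag{4}$$

Compared with the fused lasso of [1], the fit is measured on differences at all lags, and integrality is kept instead of being restored by rounding. Only the gain $b$ is needed from the identification phase.

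Keeping integrality does not make the problem intractable. Every cost and constraint in (4) is a convex function of a single difference $x(l)-x(k)$. Hence (4) is a convex-cost integer dual network flow problem, which is solvable in time polynomial in $N$ and $\log U$ [19].

## IV. Characterization of the Achievable Performance

**Theorem 1:** Let Assumptions 1 and 2 hold, and let $1<a<\kappa$. There are $c,C,D_0$ with the following property. For all $D\ge D_0$, all $0\le\lambda\le c\ln D$, every horizon $N$ and every admissible pattern, estimator (4) without door events satisfies

$$\mathbb P\big(\widehat o(N)\ne o(N)\big)\le Ce^{-2a\lambda}. \tag{5}$$

Taking $\lambda=c\ln D$ makes the error polynomially small in $D$. Taking $\lambda=\sqrt{\ln D}$ requires no knowledge of the disturbance and still makes the error vanish as $D\to\infty$, uniformly in $N$. The theorem covers the white-noise model of [1] whenever its static gain is nonzero.

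**Theorem 2:** Let Assumptions 1 and 2 hold, and let $\kappa<a<1$. There is $C$ such that, whenever $N^{1-a}\ge2D$,

$$p_{\rm d}(N,D)\le\frac{C}{\sqrt{\ln(N^{1-a}/D)}} . \tag{6}$$

If $\kappa<1$, the same bound holds for $p_{\rm n}$ under the weaker condition $(2\sqrt\kappa-1)_+^2<a<1$. Both bounds remain true when the patterns are restricted to unit jumps and at most $C\ln N$ occupants.

Thus $\kappa=1$ is the threshold for counting over unlimited horizons, and door events do not move it.

*Remark 1:* Suppose that $0<\kappa<1$ and that $D$ is fixed. Then $z(N)-z(0)-o(N)$ is Gaussian, with bounded mean and variance of order $\ln N$. Simply rounding $z(N)-z(0)$ therefore succeeds with probability of order $(\ln N)^{-1/2}$. By (6), no estimator improves on this by more than a constant factor.

*Remark 2:* The following heuristic explains the threshold. Within $r$ samples of a unit jump, the squared signal-to-noise ratio available for detecting it is about $8\kappa\ln r$. The jump is therefore misjudged with probability about $r^{-\kappa}$, and there are up to $r/D$ opportunities for such a mistake. The proofs must deal with the fact that each decision depends on all the others.

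## V. Accounting for Door Events

When $\kappa<1$, the relevant question is how many events can pass before the count is lost.

**Theorem 3:** Let Assumptions 1 and 2 hold. Fix $0<\theta<1$, set $D=\lceil N^{1-\theta}\rceil$, and let $N\to\infty$.

1. With door events, $p_{\rm d}(N,D)\to1$ if $\theta<\kappa$, and $p_{\rm d}(N,D)\to0$ if $\theta>\kappa$. The positive statement is attained by (4) with $\lambda=0$.
2. Without door events, $p_{\rm n}(N,D)\to1$ if $\theta<(2\sqrt\kappa-1)_+^2$, and $p_{\rm n}(N,D)\to0$ if $\theta>(2\sqrt\kappa-1)_+^2$.

The estimator that attains the positive statement in part 2 is a search described in Appendix C. We do not claim that it is efficient.

**TABLE I.** Exponent of the number of events that can be counted

| $\kappa$ | $\lvert b\rvert/\sigma_A$ | No door signal | Door signal |
|---|---|---|---|
| $(0,1/4]$ | up to 3.77 | $0$ | $\kappa$ |
| $(1/4,1)$ | 3.77 to 7.55 | $(2\sqrt\kappa-1)^2$ | $\kappa$ |
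| $>1$ | above 7.55 | unlimited horizon | unlimited horizon |

Door events strictly improve the exponent exactly when $0<\kappa<1$. For example, at $\kappa=1/2$ the count can be kept for $D^{2+o(1)}$ samples with a door signal, and for about $D^{1.21}$ samples without one.

## VI. Conclusion

For a known linear room with Gaussian drift and well-spaced bounded jumps, the single number $\kappa$ decides whether the exact count can be kept indefinitely. Below the threshold it also fixes the exponent of the time until the count is lost, with and without door events. Above the threshold, a change in the data term of the fused lasso gives an efficient estimator that reaches the limit.

Several questions remain open. The constant $D_0$ in our proof is large, and $b$ must be known exactly. The converse uses $O(\ln N)$ occupants, so a known fixed capacity may lower the threshold. We also do not know whether (4) attains the exponent in part 2 of Theorem 3.

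## Appendix

### A. Preliminary Lemmas

A pair $(k,l)$ with $k<l$ has *lag* $l-k$, and it *straddles* $s$ if $k<s\le l$. Let $\mathbf 1_s$ be the unit step at time $s$.

Put $\xi:=w/b$. Up to a constant, $z=o+\rho+\xi$, where

$$\rho(k)=-\sum_{j\ge0}\widetilde g(j)\Delta o(k-j),\qquad\widetilde g(j):=\frac1b\sum_{i>j}g(i).$$

Any $D$ consecutive times contain at most one jump of $o$. Hence the sum of $|\rho|$ over any $D$ consecutive times is at most $B_0:=U\|\widetilde g\|_1<\infty$.

For $|\omega|\le\pi$ we have

$$\Lambda(\omega):=\sum_{r\ge1}\frac{|1-e^{i\omega r}|^2}{r^2}=\pi|\omega|-\frac{\omega^2}2,\qquad\lim_{\omega\to0}\frac{\Lambda(\omega)S(\omega)}{b^2}=\frac1{8\kappa}. \tag{7}$$

For an array $f$ on the pairs of $\{0,\dots,N\}$, let $\|f\|^2:=\sum f(k,l)^2/(l-k)^2$. Let $\|f\|_L^2$ be the same sum restricted to lags at most $L$.

**Lemma 1:** For $0<\kappa_1<\kappa$ there are constants $L,C$ such that, for all $N$ and $f$,

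$$\operatorname{Var}\sum_{k<l}f(k,l)\frac{\xi(l)-\xi(k)}{(l-k)^2}\le\frac{\|f\|^2}{8\kappa_1}+C\|f\|_L^2 .$$

*Proof:* Fix $\kappa_2\in(\kappa_1,\kappa)$. By (7) and Assumption 2, $S/b^2\le1/(8\kappa_2\Lambda)+A$ for some constant $A$. Write the sum as $\sum_k\psi(k)\xi(k)$, where $\psi$ has zero sum. Its variance is at most

$$\frac I{8\kappa_2}+A\|\psi\|_2^2,\qquad I:=\frac1{2\pi}\int\frac{|\widehat\psi|^2}\Lambda .$$

Let $\phi\in\ell^2(\mathbb Z)$ have the bounded transform $\widehat\psi/\Lambda$. Then both $\sum_k\psi(k)\phi(k)$ and $\sum_{k<l}(\phi(l)-\phi(k))^2/(l-k)^2$, the latter taken over $\mathbb Z$, equal $I$. The Cauchy–Schwarz inequality gives $I\le\|f\|\sqrt I$, so $I\le\|f\|^2$.

Next, with $f_r(k):=f(k,k+r)$,

$$\|\psi\|_2\le2\sum_rr^{-2}\|f_r\|_2\le3\|f\|_L+2\|f\|/\sqrt L .$$

It remains to choose $L$ so that $1/(8\kappa_2)+8A/L\le1/(8\kappa_1)$. ∎

For an integer sequence $v$ on $\{0,\dots,N\}$, put

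$$\nu_v(k):=\sum_{l\ne k}\frac{|v(l)-v(k)|}{(l-k)^2}.$$

Integrality gives $\sum_k\nu_v(k)\le2Q(v)$ and $\|\Delta v\|_1\le Q(v)$. The quantity $\sum_k|\phi(k)|\nu_v(k)$ bounds $|\langle\phi,v\rangle|$. It also bounds the modulus of the same sum taken over any subset of pairs.

**Lemma 2:** Let $R\le N+1$, and suppose that $|\phi|$ has sum at most $B$ over any $R$ consecutive times. Then

$$\sum_k|\phi(k)|\nu_v(k)\le\frac{20B}RQ(v)+4B\|\Delta v\|_1 .$$

The last term can be omitted if $v$ is constant within distance $R$ of every point in the support of $\phi$.

*Proof:* At a lag $r\le R$, each jump is straddled by at most $r$ pairs, whose left ends are consecutive, as are their right ends. These lags contribute at most $2B\|\Delta v\|_1\sum_r r^{-2}\le4B\|\Delta v\|_1$. They contribute nothing in the case described last.

For the larger lags, cover $\{0,\dots,N\}$ by intervals $I$ of $R$ times, using each time at most twice. Let $V_I$ be the total variation of $v$ on $I$. If $k,k'\in I$ and $|l-k|>R$, then

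$$0<|l-k'|\le2|l-k|,\qquad|v(l)-v(k)|\le|v(l)-v(k')|+V_I .$$

So these lags contribute at most $4\nu_v(k')+2V_I/R$ to $\nu_v(k)$. Average over $k'\in I$, multiply by $|\phi(k)|$, and sum over $k\in I$ and over $I$. The result is at most $B(16Q(v)+4\|\Delta v\|_1)/R\le20BQ(v)/R$. ∎

*Reduction of an error sequence.* Fix $0<\delta\le1/15$ and a power of two $R_0\ge2$. Below, $R$ ranges over the powers of two with $R\ge R_0$.

Let $e$ be an integer sequence with $e(0)=0$ and $|\Delta e|\le2U$. Add the points $0$ and $N+1$ to its jump times, and call the distances between consecutive points *gaps*. An *$R$-cluster* is a maximal run of points whose gaps are at most $R$. It is

- *interior* if it contains neither $0$ nor $N+1$;
- *neutral* if its jumps sum to zero;
- *light* if it has at most $R^\delta$ jumps and its gaps are at most $R^{1-3\delta}$.

A light cluster has diameter at most $R^{1-2\delta}$.

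For $R=R_0,2R_0,\dots$ in turn, delete the jumps of all interior light neutral $R$-clusters of the current sequence. Deleting an $R$-cluster leaves every remaining $r$-cluster with $r\le R$ unchanged. This gives the first of two properties.

**(R1)** After stage $R$, no interior light neutral $r$-cluster remains for any power of two $r\in[R_0,R]$. The values at $0$ and $N$, and the sizes of the surviving jumps, are unchanged.

Let $u_R$ be the sequence subtracted at stage $R$. A deleted cluster contributes at most $2UR^\delta\cdot R^{1-2\delta}$ to $\|u_R\|_1$. It lies farther than $R$ from every other cluster present at that stage. Lemma 2 therefore gives the second property.

**(R2)** If $v$ is an integer sequence that jumps only at times that survive stage $R$, then $\sum_k|u_R(k)|\nu_v(k)\le40UR^{-\delta}Q(v)$.

Call a sequence *reduced* if it has no interior light neutral $R$-cluster for any $R\ge R_0$. If $v$ has $n$ jumps, it has $n+1$ gaps $d_0,\dots,d_n$. Let $d_{i^*}$ be a largest one, and set

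$$H(v):=\sum_{i\ne i^*}\ln d_i .$$

**Lemma 3:** Suppose that $40U\sum_{R\ge R_0}R^{-\delta}\le\delta$. Then every reduced $v$ with $n$ jumps satisfies

$$Q(v)\ge(1-5\delta)H(v)-n\ln(4R_0).$$

*Proof:* Let $n_R$ be the number of interior light $R$-clusters. None of them is neutral.

Consider one of them, of diameter $d$. For each lag $r\in(R/2,R]$, at least $r-d$ pairs in $\{0,\dots,N\}$ straddle all of its jumps and no other jump. On each such pair $|v(l)-v(k)|\ge1$. Their contribution to $Q(v)$ is at least

$$\sum_{R/2<r\le R}\frac{r-d}{r^2}\ge\ln2-\frac{1+d}R\ge\ln2-2R^{-2\delta}\ge(1-\delta)\ln2 .$$

Different clusters and different scales use different pairs. Thus $Q(v)\ge(1-\delta)\ln2\sum_Rn_R$.

The number of interior $R$-clusters is $\#\{i\ne i^*:d_i>R\}$. At most $nR^{-\delta}$ of them have more than $R^\delta$ jumps. Any other one that is not light contains a gap in $(R^{1-3\delta},R]$, and this gap is not the largest. Therefore

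$$n_R\ge\#\{i\ne i^*:d_i>R\}-\#\{i\ne i^*:R^{1-3\delta}<d_i\le R\}-nR^{-\delta}.$$

A gap $d$ is counted in the first term for at least $\log_2(d/R_0)$ values of $R$. It is counted in the second for at most $1+4\delta\log_2d$ values. Summing over $R$ gives

$$\sum_Rn_R\ge(1-4\delta)\frac{H(v)}{\ln2}-n(\log_2R_0+2),$$

and the claim follows. ∎

### B. Proof of Theorem 1 and of the Positive Statement in Theorem 3, Part 1

We treat both choices of $\mathcal S$ together. Given $0<a<\kappa$, choose $\kappa_1<\kappa$ and $\delta<1/15$ with $\kappa_1(1-14\delta)=a$. Choose $R_0$ as in Lemma 3. Assume that

$$D\ge20B_0/\delta,\qquad 2(U+1)\lambda\le\delta\ln D .$$

*i) An error produces a reduced witness.* Suppose that $\widehat o(N)\ne o(N)$. Apply all stages of the reduction to $e:=\widehat o-o$, and call the result $v$. By (R1), $v$ is reduced and $v(N)\ne0$. So it has $n\ge1$ jumps, all in $\mathcal S$ and of size at most $2U$. Let $n_o$ be the number of them that occur at jump times of $o$.

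The sequence $\widehat o-v$ is feasible for (4). Indeed, its increments equal those of $o$ at the jumps of $v$, and those of $\widehat o$ elsewhere. For the same reason,

$$\|\Delta\widehat o\|_1-\|\Delta(\widehat o-v)\|_1\ge n-(U+1)n_o .$$

Comparing the costs of $\widehat o$ and $\widehat o-v$ gives

$$2\langle\xi,v\rangle\ge Q(v)+2\langle e-v,v\rangle-2\langle\rho,v\rangle+\lambda\big(n-(U+1)n_o\big).$$

By (R2), $|\langle e-v,v\rangle|\le\delta Q(v)$. By Lemma 2 with $R=D$, $|\langle\rho,v\rangle|\le\delta Q(v)+8B_0Un$. Hence

$$2\langle\xi,v\rangle\ge(1-4\delta)Q(v)-Cn+\lambda\big(n-(U+1)n_o\big). \tag{8}$$

*ii) Probability of one witness.* Now fix a deterministic reduced $v$ of this form. Apply Lemma 1 to $f(k,l)=v(l)-v(k)$. Since $\|f\|_L^2\le L\|\Delta v\|_2^2\le4LU^2n$, we obtain

$$\operatorname{Var}\langle\xi,v\rangle\le Q(v)/(8\kappa_1)+Cn .$$

The Chernoff bound for $\langle\xi,v\rangle$, with parameter $4\kappa_1$, shows that (8) has probability at most

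$$\exp\Big\{-\kappa_1(1-8\delta)Q(v)+Cn-2\kappa_1\lambda\big(n-(U+1)n_o\big)\Big\}. \tag{9}$$

The $n_o$ shared jump times divide $[0,N+1]$ into $n_o+1$ segments, each of length at least $D$. All but one of these segments avoid the gap $d_{i^*}$. On each segment, $\prod(2d_i)\ge\sum d_i\ge D$. Thus $n_o\ln D\le H(v)+n\ln2$, and so

$$2\lambda(U+1)n_o\le\delta\,(H(v)+n).$$

Together with Lemma 3, this bounds (9) by $e^{-aH(v)}(Ce^{-2a\lambda})^n$.

*iii) Summation.* For given $n$, there are $n+1$ choices of $i^*$ and at most $(4U)^n$ choices of jump sizes. Place the jumps to the left of the largest gap successively from $0$, and the others successively from $N+1$. Each placement contributes a factor of at most

$$Z:=\begin{cases}\sum_{d\ge1}d^{-a},&\text{without door events, }a>1,\\[2pt] \sum_{1\le j\le N/D}(jD)^{-a}\le\dfrac{N^{1-a}}{(1-a)D},&\text{with door events, }a<1.\end{cases}$$

Therefore

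$$\mathbb P\big(\widehat o(N)\ne o(N)\big)\le\min\Big\{1,\sum_{n\ge1}(n+1)\big(CZe^{-2a\lambda}\big)^n\Big\}\le6CZe^{-2a\lambda}.$$

The first case proves (5). In the second case, take $\lambda=0$ and $\theta<a<\min(\kappa,1)$. The error probability is then $O(N^{\theta-a})$, which tends to zero. ∎

### C. Proof of the Positive Statement in Theorem 3, Part 2

Here $1+\sqrt\theta<2\sqrt\kappa$. We can therefore choose $\kappa_1<\kappa$, positive numbers $\tau_0,\tau_1$, and $0<\epsilon\le1$ such that

$$\tau_0+\tau_1<1,\qquad4\kappa_1\tau_0^2\ge1+\epsilon,\qquad4\kappa_1\tau_1^2\ge\theta+\epsilon .$$

Set $\eta:=\epsilon(1-\theta)/8$, and fix an integer $K>4/(\epsilon(1-\theta))$. Take powers of two $R_j$ with $R_0\asymp D^{1/2}$ and $R_{j+1}/R_j\asymp N^\eta$. Let $J$ be the last index with $R_J\le N$. For large $N$ we have $R_1\le D$ and $J\le1/\eta$.

*i) The estimator.* Define

$$X_r(u,s):=\sum_{\substack{0\le k<s\le l\le N\\ l-k\le r}}\frac{u(l)-u(k)}{(l-k)^2}.$$

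This is $\langle u,\mathbf 1_s\rangle$ restricted to lags at most $r$.

For an admissible $x$ and $1\le j\le J$, call $s$ a *level-$j$ suspect* if, for some power of two $r\in[R_{j-1},R_j]$,

- $|X_r(z-x,s)|\ge\tau_0\ln r$, or
- $\Delta x(s)\ne0$ and $|X_r(z-x,s)|\ge\tau_1\ln r$.

Call $x$ *plausible* if the following hold for every $j$.

- (a) No level-$j$ suspect lies within $2R_{j+1}$ of $0$ or of $N+1$.
- (b) No interval of length $3R_{j+1}$ contains $K$ level-$j$ suspects at mutual distances at least $R_j$.

The estimator outputs $x(N)$ for any plausible $x$, and zero if there is none. We show that $o$ is plausible with probability tending to one, and that all plausible patterns agree at time $N$.

*ii) The true pattern is plausible.* Since $Q(\mathbf 1_s)\le1+\ln N$, Lemma 2 gives $|X_r(\rho,s)|\le C$.

Take at most $K$ times $s_i$ at mutual distances at least $R_j$, scales $r_i\le R_j$, and thresholds $\tau_{(i)}\in\{\tau_0,\tau_1\}$. The statistics $X_{r_i}(\xi,s_i)$ use disjoint sets of pairs. By Lemma 1, for all weights $t_i$,

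$$\operatorname{Var}\sum_it_iX_{r_i}(\xi,s_i)\le\sum_it_i^2\Big(\frac{\ln r_i}{8\kappa_1}+C\Big).$$

Apply the Chernoff bound with $t_i=\pm8\kappa_1\tau_{(i)}$, and sum over the signs. This gives

$$\mathbb P\big(|X_{r_i}(z-o,s_i)|\ge\tau_{(i)}\ln r_i\ \text{for all }i\big)\le C\prod_ir_i^{-4\kappa_1\tau_{(i)}^2}. \tag{10}$$

Sum one factor of (10) over the scales, the two types of suspect, and the times in an interval of length $3R_{j+1}$. We have $R_{j+1}\le CN^{2\eta}r$, and $r/D\le r^\theta$ because $r\le N$. The sum is therefore at most

$$C\sum_r\Big(R_{j+1}r^{-1-\epsilon}+\big(R_{j+1}/D+1\big)r^{-\theta-\epsilon}\Big)\le CN^{2\eta}D^{-\epsilon/2}\le CD^{-\epsilon/4}.$$

So (a) fails for $o$ with probability $O(D^{-\epsilon/4})$, and (b) fails with probability $O(ND^{-K\epsilon/4})$. Both tend to zero.

*iii) A cluster that is not neutral is visible at one jump.* Consider an interior light $r$-cluster of an integer sequence $v$. Suppose that it is not neutral, that the number and sizes of its jumps are bounded by constants, and that it lies at distance at least $r$ from $0$ and $N+1$. We claim that one of its jump times $s^*$ satisfies

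$$|X_r(v,s^*)|\ge\ln r-C. \tag{11}$$

By symmetry, assume that its jumps have positive sum. Split the cluster at a largest gap, keep a part with positive sum, and repeat. This produces sets $A_0\supset\dots\supset A_p=\{s^*\}$ with jump sums $q_i\ge1$. The splitting gaps satisfy $d_0\ge\dots\ge d_{p-1}$. For $t\in A_i\setminus A_{i+1}$ we have $d_i\le|t-s^*|\le|A_0|d_i$.

Jumps outside the cluster do not affect $X_r(v,s^*)$. For $t$ in the cluster,

$$X_r(\mathbf 1_t,s^*)=\sum_{d\le r}\frac{(d-|t-s^*|)_+}{d^2}=\ln\frac r{\max(1,|t-s^*|)}+O(1).$$

Set $d_{-1}:=r$ and $d_p:=1$. Summation by parts gives

$$X_r(v,s^*)=\sum_{i=0}^pq_i\ln\frac{d_{i-1}}{d_i}+O(1)\ge\ln r-C,$$

which is (11).

*iv) Plausible patterns agree.* Let $x,x'$ be plausible, and put $e:=x'-x$. Set $K_j:=2(8K)^j$. Fix $\delta\le1/15$, independently of $N$, with $10K_J\delta\le\eta$. Run the reduction on $e$ from $R_0$, and let $v_j$ be the sequence after stage $R_j$. We prove the following statement by induction.

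> $(P_j)$ Any $R_{j+1}$ consecutive times contain at most $K_j$ jumps of $v_j$. No jump of $v_j$ is at distance less than $R_{j+1}$ from $0$ or $N+1$.

Statement $(P_0)$ holds because $x$ and $x'$ are admissible and $R_1\le D$.

Assume $(P_{j-1})$, and let $s$ be a jump of $v_j$. Consider the powers of two $r\in[R_{j-1},R_j/(4K_{j-1})]$. There are at least $\eta\log_2N-C$ of them. For each one, $(P_{j-1})$ shows that the $r$-cluster of $s$ in $v_j$ is interior and has at most $2K_{j-1}$ jumps.

These clusters are nested, so together they involve fewer than $2K_{j-1}$ gaps. Each gap lies in $(r^{1-3\delta},r]$ for at most $1+4\delta\log_2N$ values of $r$. By the choice of $\delta$, the cluster is light for some $r$ when $N$ is large. By (R1) it is not neutral. Hence it contains a time $s^*$ that satisfies (11) for $v_j$.

By (R2), applied with $v=\mathbf 1_{s^*}$,

$$|X_r(e-v_j,s^*)|\le CR_0^{-\delta}\ln N=o(1).$$

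For large $N$ it follows that

$$|X_r(z-x,s^*)-X_r(z-x',s^*)|=|X_r(e,s^*)|>(\tau_0+\tau_1)\ln r .$$

The time $s^*$ is a jump of $x$ or of $x'$. It is therefore a level-$j$ suspect for at least one of them.

We have shown that every jump of $v_j$ lies within $R_j/4$ of a level-$j$ suspect for $x$ or $x'$. Condition (a) now gives the second assertion of $(P_j)$. By (b), the jumps of $v_j$ in any $R_{j+1}$ consecutive times lie within $5R_j/4$ of fewer than $2K$ points. By $(P_{j-1})$, each such neighborhood contains at most $4K_{j-1}$ jumps. This proves the first assertion.

Since $R_{J+1}>N$, statement $(P_J)$ says that $v_J$ has no jumps. By (R1), $e(N)=0$. ∎

### D. Proof of Theorem 2 and of the Negative Statements in Theorem 3

We construct a finitely supported distribution on admissible patterns and bound the average success probability. At several points we give the estimator extra information, which can only help it.

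*i) A more informative experiment.* Fix $\kappa_1\in(\kappa,1)$, to be specified in step iv. By (7) and Assumption 2, for a large constant $A$,

$$|G|^2/S\le8\kappa_1\Lambda+A|1-e^{i\omega}|^2. \tag{12}$$

Put $W_r:=8\kappa_1/r^2$ for $r\ge2$, and $W_1:=8\kappa_1+A$. Consider the observations

$$Y_{kl}=\sqrt{W_{l-k}}\,\big(o(l)-o(k)\big)+Z_{kl},\qquad k<l\text{ in }\mathbb Z,$$

where the $Z_{kl}$ are independent standard Gaussian variables. We claim that the real data can be simulated from $Y$ and the final count $o(\infty)$.

Given $o(\infty)$, our patterns agree outside a fixed finite interval. Both experiments are then Gaussian shift families in a finite-dimensional parameter $u$, the difference from a reference pattern. Their Fisher matrices $F$ and $F'$ are the quadratic forms obtained by integrating $|\widehat u|^2/(2\pi)$ against the left and right sides of (12). So $F\preceq F'$, and $F'$ is positive definite.

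The respective sufficient statistics have laws $\mathcal N(Fu,F)$ and $\mathcal N(F'u,F')$. The first is obtained from the second by multiplying by $F(F')^{-1}$ and adding independent Gaussian noise of covariance $F-F(F')^{-1}F\succeq0$. This proves the claim.

*ii) Hiding a bit.* Let $\beta\in\{0,1\}$ be observed through $\mu\beta+Z$, with $Z$ standard Gaussian and $\mu>0$. For $\tau\in[1/2,1]$, let $\Pi$ be the law of $Z$ conditioned on $Z\ge\tau\mu$, and put

$$\alpha^0:=\mathbb P(Z\ge\tau\mu),\qquad\alpha^1:=\alpha^0e^{(\tau-1/2)\mu^2}. \tag{13}$$

Comparing densities shows that $\mathcal N(\mu\beta,1)\ge\alpha^\beta\Pi$ as measures. We may therefore generate the observation by tossing a coin with success probability $\alpha^\beta$. On success we draw from $\Pi$, whatever the value of $\beta$. On failure we draw from the remainder and disclose $\beta$. For $\tau=1/2$, the coin is independent of $\beta$.

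The construction extends to a vector of bits observed through $V\beta+Z$, provided $V^TV\preceq\mu^2I$. Generate independent scalar observations $T_i=\mu\beta_i+Z_i'$ as above. Then form $VT/\mu$ and add independent Gaussian noise of covariance $I-VV^T/\mu^2$.

*iii) Blocks.* Fix a large integer $m$. Put $M:=6m$ and $\ell_i:=M^i$, and let $i_0$ be the first index with $\ell_{i_0}\ge D$.

A level-$i$ *block* is an interval of $\ell_i$ times that carries a bit $\beta$. A level-0 block is a single time, called a *leaf*, at which $\beta$ people arrive. For $i\ge1$, a block contains level-$(i-1)$ blocks, called its children, at fixed positions and at mutual distances at least $\ell_{i-1}$. Given $\beta$, their bits are drawn as follows.

- For $i\le i_0$ with door events, there is one child, and it has bit $\beta$.
- For $i\le i_0$ without door events, there are $m$ children. One of them, chosen uniformly, has bit $\beta$, and the others have bit zero.
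- For $i>i_0$, there are $2m-1$ children. A uniformly chosen set of $m-1+\beta$ of them have bit one. The children are followed by $m-1$ fixed departures of one person each, with the same spacing.

Given their bits, the children are generated independently.

Across a block, the occupancy rises by exactly $\beta$. Inside a level-$i$ block, it exceeds its initial value by an amount between $0$ and $mi+1$. Its jumps have unit size and are at least $D$ apart. With door events, the door set consists of all leaves and departure times. It is deterministic, and its elements are at least $D$ apart.

The departures are known, so we subtract their effect from $Y$. An observation is *attached* to a level-$i$ block if its pair has lag at most $\ell_i$ and straddles a leaf of the block. By the spacing, such a pair straddles no leaf outside the block.

*iv) Concealing a block.* Call a block *$(p^0,p^1)$-concealable* if we can supply side information, including its attached observations, with the following properties.

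- Given $\beta$, the block is declared *hidden* with probability $p^\beta$. The side information then names a leaf $s$ and gives all jumps of the block except the one at $s$, which equals $\beta$.
- Conditionally on the block being hidden, the law of the side information does not depend on $\beta$.
- If the block is not hidden, the side information gives all its jumps.

Either probability can be lowered by disclosing $\beta$ at random. By step ii, a leaf is $(c,c)$-concealable.

Suppose that the children of a level-$i$ block are $(p^0,p^1)$-concealable, with $p^0,p^1\le1/m$. Consider the event that exactly one child is hidden and that its bit equals $\beta$. Off this event, disclose everything.

In each of the three cases of step iii, choose uniformly a child whose bit equals $\beta$. Its index and the bits of the other children have a joint law that does not depend on $\beta$. Consequently, on our event, the children's side information has the same conditional law for both values of $\beta$. The event has probability at least

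$$n^\beta p^\beta(1-1/m)^{2m-2}\ge e^{-2}n^\beta p^\beta ,$$

where $n^\beta$ is the number of children whose bit equals $\beta$. In the three cases, $(n^0,n^1)$ equals $(1,1)$, $(m,1)$ and $(m,m)$.

On this event, only the jump at one leaf is unknown. The attached observations not yet used have lags in $(\ell_{i-1},\ell_i]$. They depend on $\beta$ through a shift whose squared norm is

$$\sum_{\ell_{i-1}<r\le\ell_i}rW_r\le8\kappa_1\ln M=:\mu^2 .$$

By step ii, the block is $(e^{-2}n^0\alpha^0p^0,\;e^{-2}n^1\alpha^1p^1)$-concealable. As $m\to\infty$, (13) gives

$$\alpha^0=M^{-4\kappa_1\tau^2+o(1)},\qquad\alpha^1=M^{-4\kappa_1(1-\tau)^2+o(1)}.$$

We now choose the parameters, and then take $m$ large.

*With door events,* take $\kappa_1\in(\kappa,a)$ and $\tau=1/2$. Both probabilities are multiplied by at least $M^{-a}$ at levels $i\le i_0$, and by at least $M^{1-a}$ at higher levels.

*Without door events,* the condition $a>(2\sqrt\kappa-1)_+^2$ allows us to choose $\kappa_1\in(\kappa,1)$ and $\tau\in[1/2,1]$ with

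$$4\kappa_1\tau^2<1,\qquad4\kappa_1(1-\tau)^2<a .$$

Indeed, take $\kappa_1$ close to $\kappa$. Then take $\tau=1$ if $\kappa<1/4$, and $\tau$ slightly below $1/(2\sqrt{\kappa_1})$ otherwise. With this choice $p^0$ is multiplied by at least one at every level, and $p^1$ is multiplied by the same factors as with door events.

After each level, lower the probabilities to $1/m$ if they exceed it. Since $\ell_{i_0}\le MD$, in both cases the two probabilities at level $i\ge i_0$ are at least

$$c\min\{1,\ \ell_{i_0}^{-a}(\ell_i/\ell_{i_0})^{1-a}\}\ge c'\min\{1,\ \ell_i^{1-a}/D\}.$$

Thus every block with $\ell_i^{1-a}\ge D$ is $(c,c)$-concealable, with $c$ independent of $i$ and $D$.

*v) Many hidden bits affect $o(N)$.* Let

$$\mathcal J:=\{j:D^{1/(1-a)}\le\ell_j\le N/4\},\qquad\text{so that}\quad|\mathcal J|+1\ge c\ln(N^{1-a}/D).$$

For each $j\in\mathcal J$, place level-$j$ blocks on $[N-3\ell_j,N-2\ell_j)$ and on $[N+2\ell_j,N+3\ell_j)$. Give them independent fair bits $\beta_j^-$ and $\beta_j^+$. Each of these blocks is at distance at least $\ell_j\ge D$ from the other blocks, from $0$, and from $N+1$. The resulting pattern is admissible, has at most $C\ln N$ occupants, and satisfies

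$$o(N)=\sum_{j\in\mathcal J}\beta_j^- .$$

Supply the side information of step iv, independently for all these blocks. Call $j$ *open* if both of its blocks are hidden and $\beta_j^-+\beta_j^+=1$. The indices are open independently, each with probability $c^2/2$. Disclose which indices are open, and all bits of the other indices. In particular, $o(\infty)$ is now known.

Given this information, the bits $\beta_j^-$ of the open indices are independent and fair. The pattern equals a known sequence plus $\sum_{j\text{ open}}\beta_j^-v_j$. Here $v_j$ is the indicator of the interval between the two named leaves. This interval has length at most $6\ell_j$, and these intervals are nested.

It remains to account for the unattached observations. They depend on the open bits through a shift $V\beta$. An unattached pair that straddles a named leaf of index $j'$ has lag greater than $\ell_{j'}$. At each lag, at most $12\ell_j$ pairs have exactly one end in the support of $v_j$. For $j\le j'$ we therefore have

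$$|(V^TV)_{jj'}|\le12\ell_j\sum_{r>\ell_{j'}}W_r\le96M^{-(j'-j)} .$$

Summing the rows gives $V^TV\preceq200I$. By step ii with $\tau=1/2$, each open bit stays hidden independently, with a fixed positive probability.

Let $n$ be the number of bits that stay hidden. It is binomial, with $|\mathcal J|$ trials and a success probability $p>0$ that does not depend on $N$ or $D$. The information supplied determines $Y$ and $o(\infty)$. Given all of it, $o(N)$ is a known number plus a sum of $n$ independent fair bits. No value then has conditional probability above $(n+1)^{-1/2}$.

By step i, every estimator succeeds with average probability at most

$$\mathbb E(n+1)^{-1/2}\le\Big(\mathbb E\frac1{n+1}\Big)^{1/2}\le\big(p(|\mathcal J|+1)\big)^{-1/2}\le\frac C{\sqrt{\ln(N^{1-a}/D)}} .$$

This proves Theorem 2.

For the negative statements in Theorem 3, the hypotheses imply $\kappa<1$. Choose $a$ between the relevant exponent and $\theta$. Then $N^{1-a}/D\asymp N^{\theta-a}\to\infty$, and Theorem 2 applies. ∎
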